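# FAIR DIVISION OF DIVISIBLE AND INDIVISIBLE ITEMS AMONG ANY NUMBER OF PARTICIPANTS

Claude

*Autonomous unpublished manuscript*

Rubchinsky introduced profitably, uniformly and equitably fair divisions for two participants, proposed an algorithm for them, and asked about larger groups. We answer this question for $k$ participants with additive, positive integer values and equal totals. Let $N$ be the number of items, $V$ the largest value and $H$ the common total. Divisions of all three kinds are found, or shown not to exist, in time $O(kN)+(kV)^{O(k^2)}$. Under the Exponential Time Hypothesis the quadratic exponent is necessary: uniformly fair divisions cannot be found in time $f(k)H^{o(k^2)}$, even if only two items are divisible. An exponent linear in $k$ suffices when at most one item is divisible, and always suffices for the other two kinds. We also extend the existence conditions to $k$ participants and repair a case missed by the original algorithm.

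## 1. Introduction

If all items can be split, the adjusted-winner procedure of Brams and Taylor [1] gives two participants a division that is proportional, equitable and efficient. Indivisible items can make these requirements incompatible. Rubchinsky [2] therefore weakened them in three ways and reduced the resulting problems to knapsack-type problems. The extension to more than two participants is the first open question of [2].

### 1.1. Example

One of the three weakenings asks for a proportional and efficient division whose gains are as close as possible. It involves a difficulty already for two participants.

**Example 1.** In Table 1 only item 1 is divisible.

Table 1

| Item | A | B |
|---|---|---|
| 1 | 2 | 2 |
| 2 | 13 | 1 |
| 3 | 4 | 13 |
| 4 | 1 | 4 |
| Total | 20 | 20 |

For both to gain at least 10, A must receive item 2 and B must receive item 3. Let $x$ be A's share of item 1. If B receives item 4, the gains are $(13+2x,\,19-2x)$, and they differ by at least 2. If A receives it, the gains are $(14+2x,\,15-2x)$. This pair is dominated by $(15,17)$ for $x\le 1/2$ and is efficient for $x>1/2$.

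Thus the difference can be brought arbitrarily close to 1, but never to 1, and no best division exists. The algorithm of [2, Section 4.4] skips the second segment, which crosses the diagonal at a dominated point, and returns $(15,17)$.

The cause is that the efficient set need not be closed: one distribution of the indivisible items cuts pieces out of the frontier of another. With many participants, finding the remaining pieces becomes the hardest part of the problem.

### 1.2. Notions of fair division

There are $k\ge2$ participants and $N$ items, of which $L$ are divisible. Participant $h$ values item $j$ at an integer $v_{hj}$, where

$$1\le v_{hj}\le V,\qquad \sum_j v_{hj}=H\quad(h=1,\dots,k).\tag{1}$$

A *division* is a matrix $x=(x_{hj})\ge0$ with $\sum_hx_{hj}=1$ for every $j$, and with $x_{hj}\in\{0,1\}$ for indivisible $j$. Its vector of gains $G(x)$ has coordinates $G_h(x)=\sum_jv_{hj}x_{hj}$. An item is *split* if at least two participants have positive shares of it. The *spread* of a vector, or of a division, is the largest gain minus the smallest.

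A division is *proportional* if all gains are at least $H/k$, and *equitable* if its spread is zero. It is *efficient* if no division *dominates* it, that is, gives everybody at least as much and somebody more. It is *fair* if it has all three properties. The modifications of [2] extend as follows. A proportional division is

- ***profitably fair*** if it is efficient and maximizes the smallest gain;
- ***uniformly fair*** if it is efficient and has the least spread among proportional efficient divisions;
- ***equitably fair*** if it is equitable and has the largest common gain among equitable divisions.

When proportional divisions exist, $\delta$ denotes the infimum of the spreads of proportional efficient divisions.

### 1.3. Known procedures

For indivisible items alone, enumeration of gain vectors by dynamic programming is standard [3, 4] and gives exponents linear in $k$. Bredereck, Kaczmarczyk, Knop and Niedermeier [5] proved that many problems of fair and efficient allocation of indivisible items are fixed-parameter tractable in $k$ and $V$. Knop and Koutecký [6] did the same for scheduling on unrelated machines. Freeman, Sikdar, Vaish and Xia [7] studied efficient allocations that are equitable up to one item.

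For divisible items, Sandomirskiy and Segal-Halevi [8] studied how few items need to be split. The mixed model of Bei et al. [9] concerns envy. A recent version of the adjusted-winner procedure [10] lets two participants sell items instead of splitting them. We know of no earlier algorithm for uniformly fair division with both types of items and $k>2$.

Bringmann, Dürr and Węgrzycki [11, Theorems 1.1 and 8.1] considered partitioning $N$ integers into $k$ parts of equal sum $T$. They excluded time $2^{o(N)}T^{o(k)}$ under the Exponential Time Hypothesis (ETH), which asserts that 3-SAT requires time exponential in the number of variables. With identical values and $L=0$, a division of any of our four kinds exists exactly when such a partition does. Hence under ETH the exponent of $H$ must be at least linear in $k$ for each kind.

### 1.4. Statement of problem and results

To *find* a division of a given kind will mean to construct one or to report that none exists. Memory accesses and operations on numbers of $O(\log(kH))$ bits have unit cost.

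**Main statement.** *The following holds for problems satisfying (1).*

**(A)** *Fair, profitably fair, uniformly fair and equitably fair divisions, and the number $\delta$, can be found deterministically in time*
$$O(kN)+(kV)^{O(k^2)}.$$
*Each returned division splits at most $k-1$ items.*

**(B)** *Under ETH, no algorithm finds a uniformly fair division, or computes $\delta$, in time $f(k)H^{o(k^2)}$ for a computable function $f$. This holds even for $L=2$.*

**(C)** *Fair, profitably fair and equitably fair divisions can be found in time $(2H+1)^{k-1}\operatorname{poly}(k,N,\log H)$. For $L\le1$, a uniformly fair division and $\delta$ can be found in time $(2H)^{O(k)}$. For $k=2$, all four kinds and $\delta$ can be found in time $O(NH)$.*

Since $N,V\le H$, part (B) shows that under ETH the exponent in (A) is optimal up to a constant factor. Parts (B) and (C) together show that the exponent changes from linear to quadratic at the second divisible item. The principal new results are those on uniform fairness. The first claim of (C) is a direct extension of the standard dynamic program.

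## 2. Basic notions and statements

Let $W\subset\mathbb Z^k$ be the set of gain vectors from the indivisible items. Let $P$ be the corresponding set for the divisible items. It is the Minkowski sum of the simplices $\operatorname{conv}\{v_{1j}e_1,\dots,v_{kj}e_k\}$, where $e_h$ are the unit vectors. The *attainability set* is the compact set

$$A=W+P.$$

We write $\mathbf 1=(1,\dots,1)$ and compare vectors coordinatewise. Every $u\in A$ lies below an efficient vector: maximize the sum of gains over the attainable vectors that are at least $u$.

### 2.1. Properties of divisions

We begin with a familiar counting argument (compare [8]).

**Statement 1.** *For every division $x$ there is a division $x'$ that splits at most $k-1$ items and satisfies $G(x')=G(x)+c\mathbf 1$ with $c\ge0$.*

**Proof.** Keep the indivisible items in place and maximize $G_k$ over the shares of the divisible items. Impose the $L$ equations $\sum_hx'_{hj}=1$ and the $k-1$ equations that preserve the differences $G_h-G_k$. An optimal vertex has at most $L+k-1$ positive shares, and every divisible item has at least one. ∎

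If $x$ is efficient or equitably fair, then necessarily $c=0$.

In the *relaxed problem* all items are treated as divisible. Let $t$ be the maximum of the smallest gain in this problem. An optimal relaxed division gives everybody exactly $t$, since a participant with more could pass small shares to all the others. By Statement 1 we can fix a relaxed division $x^*$ with $G(x^*)=t\mathbf 1$ that splits at most $k-1$ items. Put

$$\Pi=[t-kV,\ t+V]^k,\qquad D=2k^2V^2.$$

**Statement 2.**

1. *The maximum of the smallest gain over $A$ is at least $t-(k-1)V$. It is attained by an efficient vector of spread at most $V$.*
2. *Every efficient vector of spread at most $V$ lies in $\Pi$.*
3. *Every $u\in A$ with $\min u\ge t-kV$ has spread at most $D$.*

**Proof.** 1. Give each split item of $x^*$ entirely to somebody. This is a division with all gains at least $t-(k-1)V$.

Next, as in [7], take a division whose increasingly sorted gains are lexicographically largest. It is efficient and maximizes the smallest gain. Suppose its spread exceeds $V$. Let a richest participant pass his share of one item to a poorest participant. Both are then above the former minimum, which is a lexicographic improvement.

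2. Such a vector $u$ has $\min u\le t$. It also has $\max u\ge t-(k-1)V$, because otherwise the vector of part 1 dominates it.

3. Suppose some participant has more than $t+k^2V^2$. In the relaxed problem, let him give each other participant a portion worth $k^2V^2/(k-1)>kV^2$ to himself. By (1) this portion is worth more than $kV$ to its receiver. All gains then exceed $t$, which is impossible. So the spread is at most $k^2V^2+kV\le D$. ∎

### 2.2. Structure of the attainability set

Consider the vectors $\mathbf 1$, $e_h$ and $ve_h-v'e_{h'}$, where $h\ne h'$ and $v,v'\in\{1,\dots,V\}$. For every $k-1$ linearly independent vectors among them, take the orthogonal vector of cofactors, with both signs. Denote the resulting set of integer vectors by $\mathcal N$. Its cardinality and the absolute values of its entries are at most $(kV)^{O(k)}$. It contains all the vectors $e_h-e_{h'}$ with $h\ne h'$. For $a\in\mathcal N$ define the integer

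$$\beta(a)=\max_{u\in P}a\cdot u=\sum_{j\text{ divisible}}\max_h a_hv_{hj}.$$

A *cell* is a maximal set of points $u$ on which every function $a\cdot u-b$, with $a\in\mathcal N$ and $b\in\mathbb Z$, has a constant sign ($+$, $-$ or $0$).

**Statement 3.** *The polyhedron $P^-=P-\mathbb R^k_{\ge0}$ is defined by the inequalities $a\cdot u\le\beta(a)$ for $a\in\mathcal N$, $a\ge0$. The set of efficient vectors is a union of cells.*

**Proof.** The listed inequalities are valid, and $P^-$ has full dimension. Each of its facets is a sum of faces of the simplices and of the negative orthant. The direction space of the facet is therefore spanned by vectors $e_h$ and $ve_h-v'e_{h'}$. Hence its outer normal, which is nonnegative, can be taken in $\mathcal N$.

A vector $u$ is efficient if and only if it lies in some $w+P^-$, $w\in W$, and is a maximal point of every such set containing it. The set $w+P^-$ is defined by the inequalities $a\cdot u\le a\cdot w+\beta(a)$, whose right-hand sides are integers. A point of it is maximal exactly when, for every $h$, some tight inequality has $a_h>0$. Thus membership and maximality depend only on the cell of $u$. ∎

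This proof applies to any finite set $W\subset\mathbb Z^k$ and any collection of divisible items with values in $\{1,\dots,V\}$.

## 3. Reduction of the number of items

We adapt the proximity argument of Eisenbrand and Weismantel [12]. It uses the Steinitz lemma in the following form [13]: vectors in $\mathbb R^d$ of norm at most $C$ and with zero sum can be ordered so that all partial sums have norm at most $dC$. We use the maximum norm. Put

$$C=D+4kV,\qquad \nu=2k+(2kC+1)^k=(kV)^{O(k)}.$$

**Statement 4.** *If $u\in A$ has spread at most $D$, then some division $x$ with $G(x)=u+c\mathbf 1$, $c\ge0$, differs from $x^*$ on at most $\nu$ items.*

**Proof.** By Statement 1, start with a division $x$ that has gains of this form and splits at most $k-1$ items. Fewer than $2k$ items are split in $x$ or $x^*$. Let $J$ be the set of the other items on which $x$ and $x^*$ differ.

Let $z_j$ be the change of gains when item $j$ is moved from its distribution in $x^*$ to its distribution in $x$. Put $\bar z_j=(z_{jh}-z_{jk})_{h<k}$. Each $\bar z_j$ has norm at most $2V$. Their sum over all items has norm at most $D$, because $G(x^*)=t\mathbf 1$. For $j\in J$ these vectors are integral, and their sum over $J$ has norm at most $C$.

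Suppose that $\sum_{j\in J'}\bar z_j=0$ for a nonempty $J'\subseteq J$. Then $\sum_{j\in J'}z_j=c'\mathbf 1$, and the optimality of $x^*$ gives $c'\le0$. Return the items of $J'$ to their owners in $x^*$. This adds $-c'\mathbf 1$ to $G(x)$ and decreases $J$. By repetition we may assume that no such $J'$ exists.

Append the vector $-\sum_{j\in J}\bar z_j$ to the vectors $\bar z_j$, $j\in J$, and apply the Steinitz lemma. The $|J|+1$ nonempty partial sums are integer vectors of norm at most $kC$. They are distinct: otherwise the sequence has two complementary nonempty parts with zero sum, and one of them avoids the appended vector. Hence $|J|\le(2kC+1)^k$. ∎

Group the items not split in $x^*$ by their vector of values, their divisibility and their owner in $x^*$. There are at most $2kV^k$ groups. In each group leave $\nu$ items *free* (all of them, if there are fewer), and assign the rest permanently to their owner. The items split in $x^*$ are also free.

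This *reduced problem* has $N'=(kV)^{O(k)}$ free items. Its attainability set is $A'=W'+P'\subseteq A$, where $W'$ includes the gains from the permanently assigned items. Thus

$$|W'|\le(N'V+1)^k=(kV)^{O(k^2)}.\tag{2}$$

**Statement 5.** *The sets $A$ and $A'$ have the same maximum of the smallest gain. If one contains an equitable vector, so does the other, and their largest equitable vectors coincide. A vector $u$ with $\min u\ge t-kV$ is efficient in $A$ if and only if it is efficient in $A'$.*

**Proof.** Items of one group are interchangeable. So by Statement 4, for every $u\in A$ of spread at most $D$ there is $c\ge0$ with $u+c\mathbf 1\in A'$. Together with part 1 of Statement 2, this gives the first two claims.

Let $\min u\ge t-kV$. By part 3 of Statement 2, every vector of $A$ that is at least $u$ lies below a vector of $A'$. Hence an efficient $u\in A$ belongs to $A'$ and is efficient there. Also, a vector $u\in A'$ that is dominated in $A$ is dominated in $A'$. ∎

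## 4. Algorithms

We shall use rational linear systems in which some inequalities are strict. Linear programming finds a solution of such a system, or shows that there is none, in polynomial time. If the system is solvable, the infimum $s$ of the spread over its solutions is found by making all inequalities non-strict. The infimum is attained exactly when the original system remains solvable after adding $u_h-u_{h'}\le s$ for all $h,h'$.

### 4.1. Constructing profitably and equitably fair divisions

**Statement 6.** *Fair, profitably fair and equitably fair divisions can be found in time $(2H+1)^{k-1}\operatorname{poly}(k,N,\log H)$.*

**Proof.** Add the indivisible items one at a time, trying each of the $k$ receivers. For every vector of differences $(w_h-w_k)_{h<k}$, retain only a distribution with the largest $w_k$. This gives a set $W^*\subseteq W$ of at most $(2H+1)^{k-1}$ vectors. For each $w\in W$ it contains some $w+c\mathbf 1$ with $c\ge0$. Hence $W^*+P$ contains all efficient vectors and the largest equitable vector, if there is one.

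For each $w\in W^*$, linear programming finds the largest equitable vector of $w+P$. The best of these is equitably fair if it is proportional. Otherwise no equitably fair division exists.

In the same way, find a vector $u^\circ$ that maximizes the smallest gain and, subject to this, the sum of gains. It is efficient. If $\min u^\circ<H/k$, there is no proportional division. Otherwise $u^\circ$ is profitably fair. Finally, if $s\mathbf 1$ is fair, then $u^\circ\ge s\mathbf 1$ and hence $u^\circ=s\mathbf 1$. So a fair division exists exactly when $u^\circ$ is fair. ∎

### 4.2. Case of two participants

**Statement 7.** *For $k=2$, all four kinds of divisions and $\delta$ can be found in time $O(NH)$.*

**Proof.** Computing $W^*$ takes time $O(NH)$. As in [2, Section 2.2], sorting the divisible items by the ratio of their values gives the efficient border of $P$. It is a strictly decreasing broken line with at most $L$ edges. Consider its $O(H)$ translates by $W^*$. The largest equitable vector is the highest intersection of a translate with the diagonal. The vector $u^\circ=(a,b)$ is such an intersection or an endpoint of a translate. One scan of the translates finds both.

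It remains to treat uniform fairness. If $a=b$, or if $u^\circ$ is not proportional, we are done. By symmetry assume $H/2\le a<b$. Efficient vectors with $u_1\le a$ have $u_2\ge b$, so $u^\circ$ has the least spread among them. Attainable vectors with $u_1>a$ exist, for instance $(H,0)$, and they all have $u_2\le a$. Let $s$ be the supremum of $u_2$ over them.

Suppose this supremum is attained, and let $(a',s)$ be the rightmost attainable point at height $s$. It is efficient, and every efficient vector with $u_1>a$ has $u_1\ge a'$ and $u_2\le s$. So it is the only competitor of $u^\circ$, and it is admissible exactly when $s\ge H/2$.

Suppose the supremum is not attained. Then all spreads in the region $u_1>a$ exceed $a-s$. This region contains efficient vectors with $u_2\to s$, and compactness forces $u_1\to a$ along them. If $s>H/2$, it therefore contributes the unattained infimum $a-s$. If $s\le H/2$, it contains no proportional vector.

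To determine $s$, evaluate at the abscissa $\max(a,w_1)$ each translate that extends to the right of $a$. The supremum is attained exactly when some translate with $w_1>a$ starts at height $s$, and $a'$ is the largest such $w_1$. Comparison with $b-a$ completes the computation. ∎

In Example 1 we have $(a,b)=(15,17)$ and $s=14$, which gives the unattained value $\delta=1$.

### 4.3. Case of at most one divisible item

**Statement 8.** *For $L\le1$, a uniformly fair division and $\delta$ can be found in time $(2H)^{O(k)}$.*

**Proof.** For $L=0$, compare the vectors of $W^*$ pairwise. For $L=1$, let $v_h$ be the values of the divisible item. The amount of it needed to raise $w$ to at least $u$ is

$$\varphi_w(u)=\sum_h\frac{\max(u_h-w_h,0)}{v_h}.$$

We have $u\in w+P$ exactly when $u\ge w$ and $\varphi_w(u)=1$. The condition that no point of $w+P$ dominates $u$ is $\varphi_w(u)\ge1$ if $u\ge w$, and $\varphi_w(u)>1$ otherwise.

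Cut $[0,H]^k$ into $(2H+1)^k$ pieces, in which each coordinate is a fixed integer or lies strictly between two consecutive integers. On a piece every $\varphi_w$ is affine, and the truth of $u\ge w$ is constant. So for each piece and each $w\in W^*$, one linear system describes the proportional efficient vectors of $w+P$ in this piece. There are $(2H)^{O(k)}$ systems, each of size $(2H)^{O(k)}$. Minimize the spread over each and test attainment. ∎

Statements 6–8 prove part (C).

### 4.4. General algorithm

<u>Step 1.</u> Compute $t$, $x^*$ and the reduced problem. List $W'$ by dynamic programming, keeping one distribution for each vector.

<u>Step 2.</u> Solve the linear programs of Statement 6 on the sets $w+P'$, $w\in W'$. This settles fair, profitably fair and equitably fair divisions. If there is no proportional division, stop.

<u>Step 3.</u> List the hyperplanes $a\cdot u=b$, with $a\in\mathcal N$ and $b\in\mathbb Z$, that meet $\Pi$. Insert them one at a time, keeping the sign patterns that are feasible in $\Pi$. The resulting *pieces* are the nonempty intersections of cells with $\Pi$.

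<u>Step 4.</u> Choose a point $u$ in each piece. For every $w\in W'$, maximize the sum of coordinates over the points of $w+P'$ that are at least $u$. Retain the piece if some of these programs is feasible and none has value greater than $\sum_hu_h$.

<u>Step 5.</u> Add the inequalities $u_h\ge H/k$ to each retained piece and find the infimum of the spread. The least of these infima is $\delta$. Choose a point at which $\delta$ is attained. If there is none, report that no uniformly fair division exists.

<u>Step 6.</u> Recover a division for each chosen vector, and apply Statement 1 to its free items.

**Statement 9.** *This algorithm satisfies part (A) of the main statement.*

**Proof.** Step 2 is correct by Statements 2 and 5. Step 4 tests whether $u$ is efficient in $A'$. By Statements 3 and 5, the retained pieces form exactly the set of efficient vectors of $A$ in $\Pi$. If proportional divisions exist, the vector in part 1 of Statement 2 is proportional. So only spreads at most $V$ matter, and all efficient vectors with such spreads lie in $\Pi$. This justifies Step 5. Step 6 preserves the gains and leaves at most $k-1$ split items.

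To compute $x^*$, group the items by their vectors of values, using radix sorting. Introduce one variable for the amount of each group given to each participant. Maximize the common gain subject to one equation per group and $k-1$ equations of equal gains. At an optimal vertex, the number of positive variables exceeds the number of groups by at most $k-1$. Lay the items of each group in a row and cut the row according to these amounts. There are at most $k-1$ cuts in total, so this gives $x^*$.

On $\Pi$ each function $a\cdot u$, $a\in\mathcal N$, varies by at most $(kV)^{O(k)}$. Step 3 therefore lists $q=(kV)^{O(k)}$ hyperplanes. In $\mathbb R^k$ they have at most $(2q+1)^k=(kV)^{O(k^2)}$ sign patterns. By (2), the number and the dimensions of all linear programs are $(kV)^{O(k^2)}$. Their coefficients have $\operatorname{poly}(k,\log H)$ bits.

The total time is thus $O(kN)+(kV)^{O(k^2)}(\log 2H)^{O(1)}$. The inequalities $H\le NV$ and $XY\le X^2+Y^2$ absorb the last factor into the two terms. ∎

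## 5. Existence conditions

The next statement extends Statements 14 and 15 of [2]. Since $w$ depends linearly on the Boolean variables that assign the indivisible items, each condition is the solvability of one linear system in these variables.

**Statement 10.** *A proportional division exists if and only if some $w\in W$ satisfies*
$$a\cdot w+\beta(a)\ge (H/k)\,a\cdot\mathbf 1\qquad\text{for all }a\in\mathcal N,\ a\ge0.$$
*An equitable division exists if and only if some $w\in W$ satisfies*
$$a\cdot w+\beta(a)\ge0\qquad\text{for all }a\in\mathcal N,\ a\cdot\mathbf 1=0.$$

**Proof.** By Statement 3, the first system says that $(H/k)\mathbf 1\in w+P^-$.

The set $w+P$ contains an equitable vector exactly when $-w\in P+\mathbb R\mathbf 1$. The second system is clearly necessary for this. If $L\ge1$, the polyhedron $P+\mathbb R\mathbf 1$ has full dimension. As in Statement 3, its facet normals can be taken in $\mathcal N$, and they are orthogonal to $\mathbf 1$. So the system is sufficient. If $L=0$, the inequalities with $a=e_h-e_{h'}$ already make $w$ equitable. ∎

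## 6. Hard examples with two divisible items

We use the theorem of Chen, Huang, Kanj and Xia [14]: under ETH, no algorithm decides in time $f(\kappa)n^{o(\kappa)}$ whether a graph on $n$ vertices has a clique of size $\kappa$. By adding vertices adjacent to all others, we may assume $\kappa=m^2$ with $m\ge2$. We shall construct a division problem with only $6m+5$ participants and with $H=(nm)^{O(1)}$.

Representing a clique by a point that a family of sets fails to cover goes back to Chan [15]. Bringmann and Friedrich [16] used this idea for dominated regions. In those reductions the dimension is at least the size of the clique. Here one real share stores $m$ vertices at once.

### 6.1. Prescribing the gains from indivisible items

Let $k\ge3$, and call the pair $(h,h+1)$ *link* $h$. Suppose we are given some divisible items with positive integer values, and *modes* $\mu=1,\dots,T$. For every mode $\mu$ and link $h<k$ we are given a nonempty list $O(\mu,h)$ of integer vectors that vanish outside the coordinates $h,h+1$. Let the integer $E\ge k$ bound the total length of the lists, the absolute values of their entries, and each participant's total value of the divisible items.

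**Statement 11.** *In time $E^{O(1)}$ one can add indivisible items and choose an integer $t_0$ so that (1) holds with $H\le E^{O(1)}$, $t_0-2E\ge H/k$, and:*

1. *$W$ contains $t_0\mathbf 1+o^1+\dots+o^{k-1}$ for every mode $\mu$ and all choices $o^h\in O(\mu,h)$;*
2. *every other vector of $W$ has a coordinate at most $t_0-10E$.*

**Proof.** Put $\Lambda=14E^2$. For each $o\in O(\mu,h)$ create a *token* of *size* $T+\mu$, *attached* to participants $h$ and $h+1$. Its values to them are, respectively,
$$\Lambda(T+\mu)-o_h\qquad\text{and}\qquad\Lambda(T+\mu)+o_{h+1}.$$
Create also $T-1$ *coins* of size 1, attached to participants 1 and $k$ and worth $\Lambda$ to both. A token or coin is worth 1 to everybody to whom it is not attached.

Let $s_h$ be the total size of the tokens of link $h$. Define the quotas
$$q_1=s_1-T-1,\qquad q_h=s_h\quad(1<h<k),\qquad q_k=2T.$$
Their sum is the total size of all tokens and coins.

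Suppose every participant receives attached items of total size at least his quota. Then all quotas are met exactly, and all these items go to attached participants. If participant 1 holds $r$ coins, the tokens of link 1 held by participant 2 have total size $T+1+r\in[T+1,2T]$. By induction, the tokens of each link $h$ held by $h+1$ have this same total size. Two tokens together have size greater than $2T$. So on each link exactly one token goes to $h+1$, and it has mode $r+1$. Conversely, every choice of one token per link in a common mode meets the quotas when the coins are distributed accordingly.

In such a distribution, the gain of $h$ from tokens and coins is $b_h$ plus coordinate $h$ of the sum of the chosen vectors. Here
$$b_h=\Lambda q_h-\sum_\mu\sum_{o\in O(\mu,h)}o_h\quad(h<k),\qquad b_k=\Lambda q_k.$$
A participant who misses his quota gains from tokens and coins at most
$$\Lambda(q_h-1)+E^2+2E\le b_h-\Lambda+2E^2+2E\le b_h-10E.$$

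Let $U_h$ be the total value to $h$ of the tokens, coins and divisible items. Let $U$ be the maximum of $k$, $10E$, all $U_h$ and all $|b_h|$. Put $t_0=10U$ and $H=14U$. Add one *private item* for each participant. Participant $h$ values his own private item at $t_0-b_h\ge9U$. He values that of $h+1$ (cyclically) at $4U+b_h-U_h-(k-2)>0$, and the other private items at 1. His total is then $H$.

A participant without his private item gains at most $5U\le t_0-10E$. If everybody has his private item, the calculations above give claims 1 and 2. Finally, $t_0-2E\ge9U\ge H/k$. ∎

Call a division *regular* if its indivisible items give a vector as in claim 1. The coordinates of $o^1+\dots+o^{k-1}$ are its *offsets*. From now on all gains are measured relative to $t_0$.

A regular division has gains in $[-2E,3E]$, so it is proportional and has spread at most $5E$. An irregular division has some gain at most $-9E$. If it is efficient, it also has some gain at least $-2E$. We obtain two facts:

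- A division that gives everybody at least as much as a regular division is itself regular.
- An efficient irregular division has greater spread than every regular division.

### 6.2. Encoding a clique by real numbers

Let the vertices of the graph be $1,\dots,n$. We view a clique as a filling $a(i,r)$ of an $m\times m$ table by pairwise adjacent vertices. The letter $I$ will always denote a subset of $\{1,\dots,m\}$ with at most two elements, possibly empty.

Put $\gamma_i=1+(2n+1)i$. For a given $I$, the sum $\sum_{i\in I}\gamma_ia_i$ determines the vertices $a_i$. Indeed, for $I=\{i,j\}$, division by $2n+1$ gives the remainder $a_i+a_j$ and the quotient $ia_i+ja_j$.

Choose distinct primes $p_0,\dots,p_m$ greater than $28+2n\gamma_m$. By Chebyshev's estimate, their maximum $p$ can be kept at $(nm)^{O(1)}$. Put $\varepsilon=1/(p_0\cdots p_m)$. By the Chinese remainder theorem, every $\xi\in\varepsilon\mathbb Z$ can be written as

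$$\xi=\sum_{r=0}^m\frac{d_r}{p_r},\qquad d_r\in\mathbb Z.\tag{3}$$

The residues $[\xi]_r=d_r\bmod p_r$ are determined by $\xi$, are additive in $\xi$, and vanish when $\xi$ is an integer.

Call $\zeta\in p_0\varepsilon\mathbb Z$ *$I$-good* if the following holds for all $r,s\in\{1,\dots,m\}$. The positions $I\times\{r,s\}$ can be filled by pairwise adjacent vertices so that

$$[\zeta]_r\equiv\sum_{i\in I}\gamma_ia(i,r)\pmod{p_r},\qquad[\zeta]_s\equiv\sum_{i\in I}\gamma_ia(i,s)\pmod{p_s}.$$

The sums are smaller than the primes, so such a filling is unique.

**Statement 12.** *If the graph has a clique of size $m^2$, there are $z_1,\dots,z_m\in[0,1)$ such that $\sum_{i\in I}z_i$ is $I$-good for every $I$. Conversely, suppose there are reals $z_0,\dots,z_m$ such that $z_0+\sum_{i\in I}z_i$ is within $7\varepsilon$ of an $I$-good number $\zeta_I$ for every $I$. Then the graph has such a clique.*

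**Proof.** Given a clique, take for $z_i$ the fractional part of $\sum_{r=1}^m\gamma_ia(i,r)/p_r$.

For the converse, let $i\ne j$. The number $\zeta_{\{i,j\}}+\zeta_\varnothing-\zeta_{\{i\}}-\zeta_{\{j\}}$ is a multiple of $p_0\varepsilon$ of absolute value at most $28\varepsilon$. So it is zero. Also, $[\zeta_\varnothing]_r=0$ for $r\ge1$.

The residues of $\zeta_{\{i\}}$ define pairwise adjacent vertices $a(i,1),\dots,a(i,m)$. By additivity, $[\zeta_{\{i,j\}}]_r\equiv\gamma_ia(i,r)+\gamma_ja(j,r)$. By uniqueness, the fillings that make $\zeta_{\{i,j\}}$ good consist of these same vertices. Hence $a(i,r)$ and $a(j,s)$ are adjacent for all $r,s$. ∎

Call $\xi\in\varepsilon\mathbb Z$ *$I$-forbidden* if its distance from every $I$-good number exceeds $6\varepsilon$. A *pattern* is a subset of $\varepsilon\mathbb Z$ defined by prescribing $[\xi]_0$, $[\xi]_r$ and $[\xi]_s$ for some $r,s\ge1$.

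The $I$-forbidden numbers form a union of at most $m^2p^3$ patterns, which can be listed in polynomial time. To see this, write $\xi=\zeta+e\varepsilon$ with $\zeta\in p_0\varepsilon\mathbb Z$ and $|e|<p_0/2$. The integer $e$ is determined by $[\xi]_0$, and $[\zeta]_r\equiv[\xi]_r-e[\varepsilon]_r$. The number $\xi$ is forbidden exactly when $|e|>6$ or some pair $r,s$ violates the goodness of $\zeta$. Each of these events depends on at most three residues of $\xi$.

### 6.3. Construction of the problem

Take a set $\Omega$ of $\ell=3m+2$ indices. It consists of $1,\dots,m$ and two further disjoint *blocks* $B$ and $B'$ of $m+1$ indices each. Every index $i$ has a modulus $\pi_i$. The indices $1,\dots,m$ have modulus 1, and within each block the moduli are $p_0,\dots,p_m$.

Put $S_I=B\cup I$. Its complement $\bar S_I$ in $\Omega$ contains $B'$. Let $K=3\ell m$. The sets $S_I$, $\bar S_I$ and $\Omega$ have at most seven different cardinalities. Let $Q$ be $3K$ times their product. For each of these sets $S$, the number $Q/|S|$ is then an integer and is at least $3K$.

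There are two participants $X_i,Y_i$ for every index, and one more participant, the *flag*. So $k=6m+5$. The first divisible item is worth $Q\pi_i$ to each $X_i$ and 1 to everybody else. The second is worth $Q\pi_i$ to each $Y_i$ and 1 to everybody else. Together they are worth at most $R=Qp+1$ to any participant.

In the rest of this section, $x_i$ and $y_i$ denote the relative gains of $X_i$ and $Y_i$ divided by $\pi_i$. We write

$$x(S)=\sum_{i\in S}x_i,\qquad y(S)=\sum_{i\in S}y_i,\qquad\sigma(S)=x(S)+y(S).$$

A mode will fix the offset of the flag and list, independently for each $i$, the permitted pairs of offsets of $X_i,Y_i$. Statement 11 realizes such modes if each $X_i$ is placed next to $Y_i$ and the flag is placed last. Links between different indices carry only the zero vector, and the last link carries the flag's offset.

**Base mode.** Both $X_i$ and $Y_i$ have offset $-\pi_iQ/\ell$, and the flag has offset 0. In all other modes the flag has offset $9R$.

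**Guard modes.** There is one for each $X_i$ and each $Y_i$. This participant has offset $-m\pi_i-(Q\pi_i+1)$, so that his coordinate is exactly $-m$ when he receives both divisible items. All others except the flag have offset $R$.

**Test modes.** A test is a triple $(S,c,\Xi)$. For every $I$ we include

- the test $(\bar S_I,-1,\varepsilon\mathbb Z)$, which uses the block $B'$;
- the tests $(S_I,3,\Xi)$, which use the block $B$, for all listed patterns $\Xi$ of $I$-forbidden numbers.

Every $\xi\in\varepsilon\mathbb Z$ with $|\xi|\le2\ell m+1$ has a representation (3) with $|d_r|\le Kp_r$. Indeed, choose $0\le d_r<p_r$ for $r\ge1$; then $|d_0|/p_0\le2\ell m+1+m\le K$. In particular, for $i$ in the block of a test we can fix integers $g_i$ with $|g_i|\le K\pi_i$ and $\sum g_i/\pi_i=c\varepsilon$.

For $i$ in this block, permit every integer $d_i$ with $|d_i|\le K\pi_i$ that has the residue prescribed by $\Xi$, if one is prescribed. For the other $i\in S$ put $d_i=g_i=0$. For $i\in S$ the offsets of $X_i$ and $Y_i$ are

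$$-\frac{\pi_iQ}{|S|}+d_i\qquad\text{and}\qquad-\frac{\pi_iQ}{|S|}+g_i-d_i.$$

For $i\notin S$ both offsets are $R$. The *parameter* $\xi=\sum_{i\in S}d_i/\pi_i$ always lies in $\Xi$, and every $\xi\in\Xi$ with $|\xi|\le2\ell m+1$ can be chosen.

The number of modes, the lengths of the lists and all the numbers are $(nm)^{O(1)}$. Hence Statement 11 constructs, in polynomial time, a problem with $L=2$ and $H=(nm)^{O(1)}$.

For $\lambda_1,\lambda_2\in\{1,2\}$, every division in a test mode with parameter $\xi$ satisfies

$$\lambda_1x(S)+\lambda_2y(S)\le\lambda_1\xi+\lambda_2(c\varepsilon-\xi).\tag{4}$$

Indeed, the offsets contribute $\lambda_1(\xi-Q)+\lambda_2(c\varepsilon-\xi-Q)$ to the left-hand side. The first divisible item contributes at most $\max(\lambda_1Q,2)=\lambda_1Q$, and the second at most $\lambda_2Q$. The same calculation in the base mode gives

$$\sigma(\Omega)\le0.\tag{5}$$

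### 6.4. Efficient divisions of the constructed problem

**Statement 13.** *The graph has a clique of size $m^2$ if and only if some division in the base mode is efficient.*

**Proof.** 1. Suppose there is a clique, and take $z_1,\dots,z_m$ from Statement 12. Put $x_i=z_i$ for $i=1,\dots,m$. Give one index of $B'$ the coordinate $-\sum z_i$, and give all remaining indices the coordinate 0. Put $y=-x$. All these numbers exceed $-m$. They are realized in the base mode by the shares $(x_i+Q/\ell)/Q$ of the first item and $(y_i+Q/\ell)/Q$ of the second.

Take an efficient division that gives everybody at least as much. It is regular. It is not in a guard mode, where some coordinate is at most $-m$. Suppose it is in a test mode $(S,c,\Xi)$ with parameter $\xi$. Then our numbers $x,y$ also satisfy (4). With $\eta=\xi-x(S)$, this reads

$$\lambda_1\eta+\lambda_2(c\varepsilon-\eta)\ge0.$$

The weights $(1,1)$ give $c\ge0$. So $c=3$, $S=S_I$ for some $I$, and $\xi$ is $I$-forbidden. The weights $(2,1)$ and $(1,2)$ give $-3\varepsilon\le\eta\le6\varepsilon$. But $x(S_I)=\sum_{i\in I}z_i$ is $I$-good, a contradiction. Hence the efficient division is in the base mode.

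2. Conversely, take an efficient division in the base mode, with coordinates $x,y$. Its gains are at most $R$, and every other mode gives the flag strictly more. So no division in another mode gives all $X_i$ and $Y_i$ at least their present gains.

The guard modes therefore imply $x_i,y_i>-m$ for all $i$. With (5), this gives $|x(S)|\le2\ell m$ for every $S$. Put $\xi_S=\varepsilon\lceil x(S)/\varepsilon\rceil$. We claim that for every test $(S,c,\Xi)$,

$$\xi_S\in\Xi\quad\Longrightarrow\quad\sigma(S)>(c-1)\varepsilon.\tag{6}$$

If (6) fails, then $x(S)\le\xi_S$ and $y(S)=\sigma(S)-x(S)\le c\varepsilon-\xi_S$. Use this test with parameter $\xi_S$. For $i\in S$, give $X_i$ and $Y_i$ the following shares of the first and second item, respectively:

$$\frac1Q\Big(x_i+\frac Q{|S|}-\frac{d_i}{\pi_i}\Big),\qquad\frac1Q\Big(y_i+\frac Q{|S|}-\frac{g_i-d_i}{\pi_i}\Big).$$

They are nonnegative, because $Q/|S|\ge3K\ge m+2K$. For each item they sum to at most 1, and the remainder can be assigned arbitrarily. The participants with indices in $S$ reach their present gains, and the others have at least $R$. This contradiction proves (6).

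Apply (6) to $(\bar S_I,-1,\varepsilon\mathbb Z)$. We obtain $\sigma(\bar S_I)>-2\varepsilon$, and hence $\sigma(S_I)<2\varepsilon$ by (5). Now (6) for the tests $(S_I,3,\Xi)$ shows that $\xi_{S_I}$ is not $I$-forbidden. Therefore $x(S_I)=x(B)+\sum_{i\in I}x_i$ is within $7\varepsilon$ of an $I$-good number, for every $I$. Statement 12 with $z_0=x(B)$ gives a clique. ∎

In view of Example 1, we must also control whether the infimum is attained.

**Statement 14.** *If the graph has a clique of size $m^2$, then $\delta\le5R$. Otherwise a uniformly fair division exists, and its spread is at least $6R$.*

**Proof.** In a regular division all gains except that of the flag lie in $[-2R,3R]$. In the base mode the flag gains between 0 and 2, so the spread is at most $5R$. In the other modes the flag gains at least $9R$, so the spread is at least $6R$. The first claim now follows from Statement 13.

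Suppose there is no clique. Over the compact set of regular divisions outside the base mode, maximize the smallest gain of the $X_i$ and $Y_i$, and then the sum of their gains. In every maximizer the flag has no share of a divisible item, since such a share could be passed to somebody else. So the flag gains exactly $9R$.

A division dominating a maximizer would be regular and, because of the flag, outside the base mode. It would then be another maximizer with the same gains, which is impossible. Thus a maximizer is efficient. It is proportional, and it has the least spread among regular divisions outside the base mode. No division in the base mode is efficient, and efficient irregular divisions have greater spread. Hence the maximizer is uniformly fair. ∎

Run an algorithm for uniformly fair division on the constructed problem. By Statement 14, a clique exists exactly when the algorithm reports non-existence or returns a division of spread at most $5R$. The value of $\delta$ also decides the question. Since $k^2=O(\kappa)$ and $H=(n\kappa)^{O(1)}$, a running time $f(k)H^{o(k^2)}$ would solve the clique problem in time $f'(\kappa)n^{o(\kappa)}$. Under ETH this contradicts [14], and part (B) is proved.

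## 7. Conclusion

The three modifications of fair division remain computable for any fixed number of participants, in time linear in the number of items and polynomial in the largest value. Under ETH they differ in difficulty. The best exponent of $H$ is of order $k$ for profitable and equitable fairness. For uniform fairness it is of order $k$ when at most one item is divisible, and of order $k^2$ once two divisible items are allowed.

Two questions remain:

- What is the best constant in front of $k^2$?
- Does the bound of part (A) hold when zero values are allowed? The proof of Statement 2 uses positivity.

The problem of manipulation, also raised in [2], has not been considered here.
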